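# Merging and Splitting in Kernel Spectral Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the number of iterations in Giulini's kernel spectral clustering algorithm is a scale parameter, in the sense that two points which have been put together stay together. We count how many times the normalized iterated kernel of a pair can fall from a high threshold to a low one, and we find three regimes. For arbitrary data sets of $n$ points the maximum has order $\log n$. For data obtained by applying a group of isometries to a single pattern it has order $\sqrt{\log n\,\log\log n}$. If the group is commutative it is zero. On any such orbit, two points that are together after $m\geq\log n$ iterations cannot be apart later than a constant times $m\log n$, and this is sharp. The results also measure how badly the monotonicity of relative mass, asked about by Peres, can fail on vertex-transitive graphs.

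## 1 Introduction

A clustering method with a free parameter is called *hierarchical* when moving the parameter in one direction only merges classes. In methods based on random walks the natural parameter is the running time. It is used in this way in diffusion maps [2], where every distance decreases with time, and in the multiscale algorithms of [1], [3] and [10], whose partitions need not be nested.

Giulini [6] modified the algorithm of Ng, Jordan and Weiss [11] by raising the normalized Gaussian kernel to a large power and rescaling the result to have unit diagonal. The resulting kernel $K_m$ should be close to one inside classes and close to zero between them. The exponent $m$ is computed from a rough upper bound on the number of classes, so it matters how the output depends on $m$. In the limit conjectured in [6], where the distribution is fixed and the bandwidth tends to zero, the classes are components of neighbourhood graphs, and hence nested.

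We study the question at a fixed bandwidth: *how many times can two points merge and split again?* We answer it for arbitrary data, and for the orbits of a pattern under a group of transformations, which are the data motivating [6].

On an orbit, $K_m(x,y)$ is the ratio of a transition probability to a return probability. Peres asked whether this ratio increases with time for continuous-time walks on vertex-transitive graphs. Regev and Shinkar [14] found a Cayley graph where it does not. Price [13] proved that it does on abelian Cayley graphs. Further positive cases appear in [12] and [7], and related questions in [8]. We know of no earlier bound on how often, or how late, monotonicity can fail. We determine the order of both quantities, and we obtain Price's theorem as a limit of a result on Gaussian kernels.

In our examples on orbits, the whole kernel is close to the indicator of a partition at each of the times considered. A clean simplex in the representation therefore does not guarantee that its classes survive further iteration. The dimension of our examples grows with $n$, and we do not treat lower bounds in a fixed dimension.

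Section 2 deals with arbitrary distributions and Section 3 with orbits. Section 4 describes the examples and their consequences for random walks. The longer proofs are collected in Section 5.

## 2 The Iterated Kernel

Let $\mathrm P$ be a probability distribution with compact support $\mathcal X$ in a separable real Hilbert space. Given $\beta>0$, put
$$K(x,y)=e^{-\beta\|x-y\|^2},\qquad \mu(x)=\int K(x,z)\,\mathrm{dP}(z),\qquad \bar\mu=\int\mu\,\mathrm{dP}.$$

### 2.1 The Algorithm

The algorithm of [6] has four steps.

1. Set $\overline K_1(x,y)=\mu(x)^{-1/2}K(x,y)\mu(y)^{-1/2}$.
2. Set $\overline K_{j+1}(x,y)=\int\overline K_j(x,z)\overline K_1(z,y)\,\mathrm{dP}(z)$.
3. Set $K_m(x,y)=\overline K_{2m}(x,y)\big/\big(\overline K_{2m}(x,x)\overline K_{2m}(y,y)\big)^{1/2}$.
4. Pick a point $x$, remove the class $\{y:K_m(x,y)\geq0.1\}$, and repeat.

A *data set of $n$ points* is the case where $\mathrm P$ is the empirical measure of $n$ points, repetitions being allowed. Then $K_m$ is the $2m$-th power of the normalized affinity matrix, rescaled to have unit diagonal.

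By Mercer's theorem,
$$\overline K_j(x,y)=\sum_i\lambda_i^j\,e_i(x)e_i(y),\qquad x,y\in\mathcal X,\tag{1}$$
where the $e_i$ are orthonormal in $L^2_{\mathrm P}$ and $\lambda_i>0$. Since $K>0$, the top eigenvalue $\lambda_1=1$ is simple, with $e_1=(\mu/\bar\mu)^{1/2}$. In particular $K_m(x,y)\to1$ as $m\to\infty$. Note also that $K_m(x,y)$ is the cosine of the angle between $R^m_x=\overline K_m(x,\cdot)$ and $R_y^m$ in $L^2_{\mathrm P}$.

### 2.2 The Cost of a Split

Fix thresholds $0<a<b<1$. The *number of splits* $S(x,y)$ is the largest $S$ for which there are times $m_1<m_1'<\dots<m_S<m_S'$ with
$$K_{m_i}(x,y)\geq b,\qquad K_{m_i'}(x,y)\leq a.\tag{2}$$
We measure the gap between the thresholds by
$$\Delta=\operatorname{artanh}b-\operatorname{artanh}a,\qquad\text{so that}\qquad e^{2\Delta}=\frac{(1+b)(1-a)}{(1-b)(1+a)}\geq\frac{1-a}{1-b}.\tag{3}$$
Below, $c_a$ denotes constants that depend only on $a$, and $C$ denotes absolute constants.

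**Proposition 1.** *For all $x,y\in\mathcal X$,*
$$S(x,y)\leq\frac1{2\Delta}\log\frac{\bar\mu}{\mu(x)\mu(y)}.$$
*In a data set of $n$ points, $S(x,y)\leq\log n/\Delta$.*

*Proof.* Let $u_m=\|R_x^m\|\,\|R_y^m\|$. We have
$$u_m\big(1\pm K_m(x,y)\big)=\inf_{s>0}\tfrac12\big\|sR_x^m\pm s^{-1}R_y^m\big\|^2,$$
and by (1) both sequences are non-increasing. Hence a passage from $K\geq b$ to $K\leq a$ multiplies $u$ by at most $(1-b)/(1-a)$. A passage back multiplies it by at most $(1+a)/(1+b)$. Since $K_m\to1$, every split is followed by a passage back, so $\inf_mu_m\leq e^{-2\Delta S}u_1$.

By (1) again,
$$\mu(x)/\bar\mu\leq\|R_x^m\|^2\leq\overline K_1(x,x)=1/\mu(x),$$
which gives the first bound. In a data set, $\mu\geq1/n$ and $\bar\mu\leq1$. ∎

This bound has the right order, and its constant is asymptotically exact as $b\to1$.

**Proposition 2.** *For every $n$ and $\beta$, some data set of $n$ points contains a pair with*
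$$S(x,y)\geq\frac{\log n}{\Delta+2\log(1+\Delta)+c_a}-2.$$

The proof is in Section 5.2.

## 3 Transformation-Invariant Data

We call $\mathrm P$ an *orbit* if it is the law of $gx_0$, where $g$ follows the Haar measure of a compact group $G$ acting continuously by linear isometries. Then $\mu$ is constant.

Throughout this section $N$ is any number with $N\geq1/\mu$. For an orbit of $n$ points one can take $N=n$. If $\beta$ is chosen by the rule $\iint K^2\,\mathrm{dP}\,\mathrm{dP}=h$ of [6], one can take $N=1/h$.

### 3.1 Commuting Transformations

The next result covers, for instance, all translates of a periodic image. Its proof uses Ginibre's duplication of variables [5], in the twisted form of Messager, Miracle-Solé and Pfister [9].

**Proposition 3.** *On an orbit of a commutative group, $K_m(x,y)$ is non-decreasing in $m$ and non-increasing in $\beta$. In particular $S(x,y)=0$.*

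*Proof.* Write $G$ additively, and put $x_g=gx_0$ and $F(g)=\langle x_g,x_0\rangle$. Then $F$ is even, and $K(x_g,x_h)$ is proportional to $e^{2\beta F(g-h)}$.

For $\beta_1,\dots,\beta_k>0$ let $Z$ be the convolution of the functions $e^{2\beta_jF}$. Equivalently,
$$Z(g)=\mathbb E\exp\Big(2\sum_j\beta_jF(\theta_j)\Big),$$
with $\theta$ uniform on $\Gamma_g=\{\theta\in G^k:\sum_j\theta_j=g\}$. When $k=2m$ and every $\beta_j$ equals $\beta$, we have $K_m(x_0,x_g)=Z(g)/Z(0)$.

Let $s,t$ be uniform on $\Gamma_0$ and $r$ uniform on $\Gamma_g$, all three independent. Then $s-t$ and $s+t+r$ are independent and uniform on $\Gamma_0$ and $\Gamma_g$ respectively. Therefore
$$Z(g)\,\partial_{\beta_i}Z(0)-Z(0)\,\partial_{\beta_i}Z(g)=2\,\mathbb E\Big[F_i^-\exp\Big(2\sum_j\beta_jF_j^+\Big)\Big],$$
where
$$F_j^\pm=F(s_j-t_j)\pm F(s_j+t_j+r_j)=\tfrac12\big\langle x_{s_j}\pm x_{-s_j-r_j},\ x_{t_j}\pm x_{-t_j-r_j}\big\rangle.$$
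For fixed $r$, each $F_j^\pm$ is a positive semi-definite kernel in $(s,t)$. By Schur's product theorem so is the whole integrand, and its expectation is non-negative. Thus $Z(g)/Z(0)$ is non-increasing in each $\beta_i$.

As $\beta_k\to\infty$, the normalized density $e^{2\beta_kF}$ concentrates on the stabilizer of $x_0$, which leaves $F$ invariant. So the ratio with $k$ factors decreases to the ratio with $k-1$ factors. This gives the monotonicity in $m$. ∎

**Remark 4.** *The Gaussian form of the kernel matters. On $\mathbb Z_2\times\mathbb Z_{k^3}$, resample the first coordinate with probability $1/k$, and otherwise resample the second. This transition matrix is invariant and positive semi-definite. As $k\to\infty$, the ratio of the probabilities of being at $(1,0)$ and at $(0,0)$ tends to $1$ after two steps and to $0$ after four.*

### 3.2 General Groups

Without commutativity, monotonicity still holds approximately after a logarithmic delay.

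**Proposition 5.** *On any orbit, for all $m,m'\geq1$,*
$$K_m(x,y)^2\,\big(1-K_{m'}(x,y)\big)\leq2N^{1/(2m-1)}\,\frac m{m'}\,\log N.\tag{4}$$
*In particular, if $m\geq\log N$, $K_m(x,y)\geq b$ and $K_{m'}(x,y)\leq a$, then*
$$m'\leq\frac{2e}{b^2(1-a)}\;m\log N.\tag{5}$$
*Conversely, there are $c=c(a,b)>0$ and orbits with an arbitrarily large number $N$ of points on which these three conditions hold with $m'\geq c\,m\log N$.*

The proof is in Section 5.3. The proposition confines the splits to short ranges of times, where each of them is more expensive than in Proposition 1.

**Proposition 6.** *Let $N\geq3$ and $\Lambda=2\log\log N+\log\frac{2e}{b^2(1-a)}$. On any orbit,*
$$S(x,y)\leq\sqrt{\frac{\Lambda\log N}{8\Delta}}+\frac\Lambda2+2=\frac{1+o(1)}2\sqrt{\frac{\log N\,\log\log N}{\Delta}}\qquad(N\to\infty).$$

The iterated logarithm cannot be removed.

**Proposition 7.** *As $n\to\infty$, there are orbits with at most $n$ points containing a pair with*
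$$S(x,y)\geq\frac{1-o(1)}4\sqrt{\frac{\log n\,\log\log n}{\Delta+c_a}}.$$
*Moreover, at each of the times $m_i$ (respectively $m_i'$) witnessing this bound, the whole kernel is uniformly within $1-b$ (respectively $a$) of the indicator of a partition.*

These two propositions are proved in Sections 5.4 and 5.5. The ratio of the two bounds tends to $2$ as $b\to1$. We do not know the exact constant.

When $a$ and $1-b$ are less than $0.1$, step 4 of the algorithm returns exactly the partitions of Proposition 7, whichever points it picks. It therefore puts $x$ and $y$ alternately in the same class and in different classes.

## 4 Examples

### 4.1 From Continuous Time to Data Sets

Let $V$ be a finite set with integer multiplicities $\nu_v\geq1$ and symmetric conductances $c_{uv}\geq0$. Let $p_t$ be the transition function of the chain that jumps from $u$ to $v$ at rate $c_{uv}/\nu_u^2$, and put
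$$\kappa_t(u,v)=\left(\frac{p_t(u,v)\,p_t(v,u)}{p_t(u,u)\,p_t(v,v)}\right)^{1/2}.$$

**Lemma 8.** *Let $\beta,\delta>0$ and $0<t_0<t_1$. For all small $\varepsilon>0$ there is a data set, made of distinct points $X_v$ repeated $\nu_v$ times, such that*
$$\big|K_{\lfloor t/(2\varepsilon)\rfloor}(X_u,X_v)-\kappa_t(u,v)\big|\leq\delta,\qquad u,v\in V,\quad t\in[t_0,t_1].$$
*If $\nu\equiv1$ and a group acts transitively on $V$ preserving $c$, the data set is an orbit of this group.*

*Proof.* Adding a small constant to all conductances changes $\kappa$ by less than $\delta/2$, so we may assume that they are positive. Prescribe
$$\beta\|X_u-X_v\|^2=\log\frac{\nu_u\nu_v}{\varepsilon\,c_{uv}},\qquad u\neq v.$$
After division by $\log(1/\varepsilon)$, these squared distances converge to those of a regular simplex. For small $\varepsilon$ the associated centred Gram matrix is therefore positive definite on the vectors of sum zero, and such points exist. Place their centroid at the origin. Permutations that preserve the distances then act by linear isometries.

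The Markov matrix $T(u,v)=K(X_u,X_v)\mathrm P(\{X_v\})/\mu(X_u)$ has off-diagonal entries $\varepsilon c_{uv}/\nu_u^2+O(\varepsilon^2)$. Hence $T^{2\lfloor t/(2\varepsilon)\rfloor}\to p_t$ uniformly on $[t_0,t_1]$. Finally, $K_m$ is obtained from $T^{2m}$ by the formula that gives $\kappa_t$ from $p_t$. ∎

### 4.2 The Affine Group

Let $2\leq M<q$ be powers of two, and let $G$ be the group of maps $z\mapsto sz+w$ of $\mathbb F_q$ with $s\neq0$. Let $H$ be the subgroup where $w=0$, and let $U$ be a group of translations of order $M$. Thus $U\cap H=\{e\}$.

Consider the walk that is multiplied on the right by a uniform element of $U$ at rate $\alpha$, and by a uniform element of $H$ at rate $\gamma\geq\alpha$. Write $\kappa_t(g)=p_t(e,g)/p_t(e,e)$, and attach weights to four subgroups:
$$z_{\{e\}}=q(q-1)e^{-(\alpha+\gamma)t},\qquad z_U=\frac{q(q-1)}Me^{-\gamma t},\qquad z_H=qe^{-\alpha t},\qquad z_G=1.$$

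**Lemma 9.** *With $J$ ranging over these four subgroups, for all $g$ and $t$,*
$$\left|\kappa_t(g)-\frac{\sum_Jz_J\mathbf 1_J(g)}{\sum_Jz_J}\right|\leq C\eta,\qquad\text{where}\quad\eta=\frac{1+\alpha t}{\sqrt M}+e^{-\alpha t}.$$

The proof is in Section 5.1. The classes are thus the cosets of the subgroup whose weight dominates.

For example, take $q=M^2$, $\alpha=\log M$ and $\gamma=\frac53\log M$, with $M$ large. The algorithm returns

- singletons for $0<t<1$;
- the cosets of $U$ for $1<t<3/2$;
- the cosets of $H$ for $3/2<t<2$;
- a single class for $t>2$.

Any two distinct points that are together in the second partition are apart in the third.

### 4.3 Consequences for Random Walks

Through Lemma 8, the results of Section 3 apply to the relative mass $\kappa_t=p_t(u,v)/p_t(u,u)$ on a weighted vertex-transitive graph with $n$ vertices. Proposition 3 gives back Price's theorem. Inequality (4) becomes
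$$\kappa_t^2\,(1-\kappa_T)\leq2\,\frac tT\,\log n,\qquad t,T>0,$$
which answers the question of Peres positively in an approximate form, with an optimal delay. The largest possible number of splits has order $\sqrt{\log n\log\log n}$.

If the size of the graph is unrestricted, nothing constrains the shape of the relative mass.

**Proposition 10.** *Let $0<t_0<t_1$. Every continuous $f:[t_0,t_1]\to[0,1]$ is a uniform limit of relative masses of finite weighted Cayley graphs.*

The proof is in Section 5.6.

## 5 Proofs

### 5.1 Proof of Lemma 9

Let $\rho_g$ be right translation on $\ell^2(G)$, and let $\Pi_J=|J|^{-1}\sum_{g\in J}\rho_g$. The transition matrix is $e^{-t\mathcal L}$, where $\mathcal L=\alpha(I-\Pi_U)+\gamma(I-\Pi_H)$. By invariance,
$$\kappa_t(g)=\frac{\operatorname{Tr}(e^{-t\mathcal L}\rho_g^{-1})}{\operatorname{Tr}e^{-t\mathcal L}},\qquad\operatorname{Tr}(\Pi_J\rho_g^{-1})=[G:J]\,\mathbf 1_J(g).\tag{6}$$

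Consider the orthogonal projections $A=\Pi_U-\Pi_G$ and $B=\Pi_H-\Pi_G$. The action of $G$ on $\mathbb F_q$ is doubly transitive, so $G\setminus H$ is a single double coset of $H$. For $g\notin H$ this gives $\Pi_H\rho_g\Pi_H=(q\Pi_G-\Pi_H)/(q-1)$, and hence
$$B\rho_gB=-\frac B{q-1}.\tag{7}$$
Averaging over $U$, we get $0\leq BAB\leq B/M$. So $\|BA\|\leq M^{-1/2}$.

Let $A'$ be the orthogonal projection onto the range of $(I-B)A$. It has the same rank as $A$, and it is orthogonal to $B$ and to $\Pi_G$. Every unit vector in the range of $A$ lies within $M^{-1/2}$ of the range of $A'$. As the ranks are equal, $\|A-A'\|\leq M^{-1/2}$.

Put $\mathcal L'=\mathcal L+\alpha(A-A')$. This operator equals $0$, $\alpha$ and $\gamma$ on the ranges of $\Pi_G$, $B$ and $A'$ respectively, and $\alpha+\gamma$ on the orthogonal complement of their sum.

Write $\|\cdot\|_p$ for the Schatten norms. Expand $e^{-t\mathcal L}$ in its Dyson series around $\mathcal L'$, and apply Hölder's inequality with $\|e^{-s\mathcal L'}\|_{t/s}=(\operatorname{Tr}e^{-t\mathcal L'})^{s/t}$. This gives
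$$\|e^{-t\mathcal L}-e^{-t\mathcal L'}\|_1\leq\big(e^{\alpha t/\sqrt M}-1\big)\operatorname{Tr}e^{-t\mathcal L'}.$$

The operator $Q=\Pi_G+e^{-\alpha t}\Pi_H+e^{-\gamma t}\Pi_U+e^{-(\alpha+\gamma)t}I$ has trace $z=\sum_Jz_J\geq\operatorname{Tr}e^{-t\mathcal L'}$. The difference
$$e^{-t\mathcal L'}-Q=e^{-\gamma t}(A'-A)-(e^{-\alpha t}+e^{-\gamma t})\Pi_G-e^{-(\alpha+\gamma)t}(\Pi_G+A'+B)$$
has trace norm at most $(2M^{-1/2}+3e^{-\alpha t})z$.

We may assume that $\eta$ is small, since otherwise the claim is trivial. Then $\|e^{-t\mathcal L}-Q\|_1\leq C\eta z$, and (6) finishes the proof. ∎

### 5.2 Proof of Proposition 2

Let $\theta=\Delta+\theta_0$, where $\theta_0$ is large and depends only on $a$. Put $L=\lfloor\log n/(\theta+2\log\theta)\rfloor-1$. It suffices to produce $L$ splits, and we may assume $L\geq1$. In this proof $o(1)$ refers to $\theta\to\infty$ and is uniform in $L$ and $j$.

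**The chain.** Let $r_0=1$. Let $r_{j+1}/r_j$ equal $\theta^{-2}$ for even $j$ and $e^{-\theta}$ for odd $j$. The states are $x$, $y$ and the following.

- For odd $j<2L$, one state joined to both $x$ and $y$ with conductance $c_j=r_j/2$.
- For even $j$ with $2\leq j\leq2L$, two states, one joined to $x$ and one to $y$, with conductance $c_j=r_j$.
- One state of multiplicity $\nu=n-3L-2$, joined to both $x$ and $y$ with conductance $1$.

All other multiplicities are $1$. The choice of $L$ gives $\nu\geq\theta/r_{2L}$. So the last state is left at rate $r_*=2/\nu^2=o(r_{2L}^2)$.

**Its spectrum.** Put $W_\pm(t)=p_t(x,x)\pm p_t(x,y)$. By symmetry, $\kappa_t(x,y)=(W_+-W_-)/(W_++W_-)$. Solving the resolvent equation with right-hand side $\mathbf 1_x\pm\mathbf 1_y$ gives $\int_0^\infty e^{-st}W_\pm(t)\,\mathrm dt=1/F_\pm(-s)$, where
$$F_+(E)=-E-\frac E{r_*-E}-\sum_{j}\frac{c_jE}{r_j-E},\qquad F_-(E)=1-E+\sum_{j\text{ odd}}c_j-\sum_{j\text{ even}}\frac{c_jE}{r_j-E},$$
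and the sums run over $1\leq j\leq2L$. Thus $W_\pm(t)$ is the sum of $e^{-Et}/|F_\pm'(E)|$ over the zeros $E$ of $F_\pm$.

Let $r_j$ be a pole of $F_\pm$. On $[r_j/2,2r_j]$, the terms with index $i\neq j$ add up to $O(\sum_{i\geq1}r_i)=o(1)$. Hence
$$F_\pm(E)=1-\frac{c_jE}{r_j-E}+o(1).$$
It follows that there is a zero with $r_j-E=(1+o(1))c_jr_j$. At this zero,
$$|F_\pm'(E)|=\frac{c_jr_j}{(r_j-E)^2}+O(j)=\frac{1+o(1)}{c_jr_j}.$$

On $[1/2,2]$ we have $F_\pm(E)=1-E+o(1)$. This gives a zero at $1+o(1)$, whose weight $1/|F'_\pm|$ is at most $1$. Finally, $F_+$ vanishes at $0$, with weight at most $r_*$. Each of $F_\pm$ has one more zero than it has finite poles, so the list is complete.

**The splits.** Take $t=1/r_j$. If $j\geq2$ is even, the term of index $j$ dominates both sums and $W_\pm(t)=(1+o(1))r_j^2/e$. So $\kappa_t(x,y)=o(1)<a$.

If $j$ is odd, then $W_+(t)\geq r_j^2/6$, while
$$W_-(t)\leq2\sum_{i\geq0\text{ even}}r_i^2e^{-r_i/(2r_j)}\leq Cr_j^2e^{-2\theta}.$$
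By (3), $1-\kappa_t(x,y)\leq Ce^{-2\theta_0}(1-b)/(1-a)<1-b$. Lemma 8 turns the chain into the required data set. ∎

### 5.3 Proof of Proposition 5

**The inequality.** On an orbit, $\overline K_j(x,x)=Z_j:=\sum_i\lambda_i^j$ for every $x$. Moreover $0\leq\overline K_j\leq Z_j$ and $\int\overline K_1(x,\cdot)\,\mathrm{dP}=1$. The sequence $Z_j$ is log-convex, and $1\leq Z_j\leq Z_1\leq N$. Therefore
$$Z_j/Z_{j+1}\leq N^{1/j}.\tag{8}$$

Write $K_{m'}(x,y)=\langle\phi(x),\phi(y)\rangle$ with $\|\phi\|=1$, and put $\psi=1-K_{m'}$. For $1\leq k\leq m$ define
$$I_k=\int\psi(x,z)\,\overline K_k(x,z)\,\overline K_{2m-k}(x,z)\,\mathrm{dP}(z).$$
By invariance $I_k$ does not depend on $x$. Integrating over $x$ and using (1),
$$I_k=\sum_j\lambda_j^{2m}\Big(1-\sum_ic_{ij}\Big)+\sum_{i,j}c_{ij}\lambda_j^{2m}\Big(1-(\lambda_i/\lambda_j)^k\Big),\qquad c_{ij}=\Big\|\int\phi\,e_ie_j\,\mathrm{dP}\Big\|^2.$$
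Bessel's inequality gives $\sum_ic_{ij}\leq1$. Also $1-u^m\leq m(1-u)$ for all $u\geq0$. Hence $I_m\leq mI_1$. This step is the convexity of imaginary-time correlations familiar from quantum statistical mechanics (see [4]).

By (8),
$$I_1\leq Z_{2m-1}\int\psi(x,z)\overline K_1(x,z)\,\mathrm{dP}(z)=Z_{2m-1}\Big(1-\frac{Z_{2m'+1}}{Z_{2m'}}\Big)\leq N^{1/(2m-1)}Z_{2m}\,\frac{\log N}{2m'}.$$

The function $\psi^{1/2}$ satisfies the triangle inequality. Together with the Cauchy–Schwarz inequality, this gives
$$\psi(x,y)^{1/2}\,\overline K_{2m}(x,y)\leq\int\big(\psi(x,z)^{1/2}+\psi(z,y)^{1/2}\big)\overline K_m(x,z)\overline K_m(z,y)\,\mathrm{dP}(z)\leq2\sqrt{I_mZ_{2m}}.$$
Thus $\psi K_m^2\leq4mI_1/Z_{2m}$, which proves (4). For $m\geq\log N$ we have $N^{1/(2m-1)}\leq e$, and (5) follows.

**Sharpness.** Use the affine group with $\alpha=1$ and $\gamma=3$. Fix $M\geq100$ and $u\in U\setminus\{e\}$, and let $q\to\infty$.

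At $t=2\log M$ we have $z_{\{e\}}=z_U/M$ and $z_H+z_G=o(z_U)$. By Lemma 9,
$$\kappa_t(u)\geq1-CM^{-1/2}\log M-o(1).$$

Now let $T=\frac34\log q$, and keep the notation of Section 5.1. By Weyl's inequality, the ordered eigenvalues of $\mathcal L$ are within $M^{-1/2}\leq0.1$ of those of $\mathcal L'$, which take the values $0,1,3,4$. The $q-1$ eigenvalues near $1$ contribute at least $(q-1)q^{-0.825}$ to $\operatorname{Tr}e^{-T\mathcal L}$. All the others together contribute at most $1+q^{2-2.175}\leq2$.

A unit eigenvector $v$ with eigenvalue near $1$ satisfies
$$\|(I-B)v\|\leq\|(\mathcal L'-I)v\|\leq2M^{-1/2}.$$
By (7), $|\langle v,\rho_u^{-1}v\rangle|\leq4M^{-1/2}+1/(q-1)$. So (6) gives $\kappa_T(u)\leq4M^{-1/2}+o(1)$.

Choose $M$ large in terms of $a$ and $b$. Then $\kappa_t(u)>b$, $\kappa_T(u)<a$, and $T/t\geq3\log|G|/(16\log M)$. It remains to apply Lemma 8 with $\varepsilon$ small. ∎

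### 5.4 Proof of Proposition 6

Take times as in (2), with $S\geq1$, and put
$$W_\pm(m)=Z_{2m}\big(1\pm K_m(x,y)\big)=\tfrac12\sum_i\lambda_i^{2m}\big(e_i(x)\pm e_i(y)\big)^2.$$
Both sequences are positive, non-increasing and log-convex. Moreover $2\leq W_+\leq2N$.

For $j\geq2$ let $\delta_j=\log W_+(j-1)-2\log W_+(j)+\log W_+(j+1)\geq0$. Summation by parts gives
$$\sum_{j\geq2}(j-1)\,\delta_j\leq\log N.\tag{9}$$

The sequence $f(m)=2\operatorname{artanh}K_m(x,y)$ equals $\log W_+(m)-\log W_-(m)$. Its second differences are therefore at most $\delta_j$.

Let $i<S$. Some increment of $f$ between $m_i$ and $m_i'$ is at most $-2\Delta/(m_i'-m_i)$. Some increment between $m_i'$ and $m_{i+1}$ is at least $2\Delta/(m_{i+1}-m_i')$. Hence
$$\sum_{m_i<j<m_{i+1}}\delta_j\geq\frac{2\Delta}{m_i'-m_i}+\frac{2\Delta}{m_{i+1}-m_i'}\geq\frac{8\Delta}{m_{i+1}-m_i}.$$
With $h_i=\log(m_{i+1}/m_i)$, we obtain
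$$\sum_{m_i<j<m_{i+1}}(j-1)\,\delta_j\geq\frac{8\Delta}{e^{h_i}-1}\geq8\Delta\Big(\frac1{h_i}-\frac12\Big).\tag{10}$$

Discard the index $i$, if there is one, for which $m_i<\log N\leq m_{i+1}$. This leaves $k\geq S-2$ indices. Those with $m_{i+1}<\log N$ satisfy $\sum h_i\leq\log\log N$. For those with $m_i\geq\log N$, apply (5) to the first such $m_i$ and to $m_S'$. This gives $\sum h_i\leq\Lambda-\log\log N$.

The $k$ remaining values $h_i$ thus add up to at most $\Lambda$, so $\sum1/h_i\geq k^2/\Lambda$. By (9) and (10),
$$\frac{k^2}\Lambda-\frac k2\leq\frac{\log N}{8\Delta}.$$
Solving for $k$ proves the claim. ∎

### 5.5 Proof of Proposition 7

We take a product of affine groups, each of which separates the pair during one short interval of time.

**One factor.** Let $q\to\infty$ along the powers of two, and put $\ell=\log q$. Let $M$ be the power of two in $[\ell^8,2\ell^8)$, and put $\ell'=\log\frac{q-1}M=(1-o(1))\ell$. We write times in the form $t=e^{s/\ell}$.

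Given two *switching points* $s'$ and $s''$, choose the rates $\alpha=\ell e^{-s''/\ell}$ and $\gamma=\alpha+\ell'e^{-s'/\ell}$. Then
$$\frac{z_U}{z_H}=\exp\Big(\ell'\big(1-e^{(s-s')/\ell}\big)\Big),\qquad\frac{z_H}{z_G}=\exp\Big(\ell\big(1-e^{(s-s'')/\ell}\big)\Big),\qquad\frac{z_{\{e\}}}{z_U}=Me^{-\alpha t}.\tag{11}$$

Suppose that
$$|s-s''|\leq\ell\log(\ell/\log^2\ell).\tag{12}$$
Then $\log^2\ell\leq\alpha t\leq\ell^2$. Consequently $z_{\{e\}}/z_U$ and the error in Lemma 9 are both $O(\ell^{-2})$.

For $v\geq0$ put $\omega(v)=\exp\big(-\ell'(1-e^{-v/\ell})\big)$. For large $\ell$,
$$\omega(v)\leq e^{-v/4}+e^{-\ell/4},\qquad\text{and}\qquad\omega(v)\to e^{-v}\ \text{ for fixed }v.\tag{13}$$

Assume $s'<s''$. Let $J(s)$ be $U$ for $s<s'$, $H$ for $s'<s<s''$, and $G$ for $s>s''$. By (11), this subgroup has the largest weight. Bounding the other weights by (11), we obtain
$$\sup_g\big|\kappa_t(g)-\mathbf 1_{J(s)}(g)\big|\leq2\omega(|s-s'|)+2\omega(|s-s''|)+O(\ell^{-2}).\tag{14}$$

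**The product.** Put
$$d=\log\frac{11}a,\qquad d'=\log\frac{11}{1-b},\qquad D=2(d+d'),\qquad L=\Big\lfloor\frac\ell D\log\frac\ell{\log^2\ell}\Big\rfloor-1.$$
On $G^L$ run independent walks, the $j$-th having switching points $jD-d$ and $jD+d$. The relative mass of this walk is the product of those of the factors. Condition (12) holds for every factor when $0\leq s\leq LD$.

We observe the walk at $s=(i-\frac12)D$ and at $s=iD$, for $1\leq i\leq L$. The products of the dominant subgroups at these times are, respectively,
$$G^{i-1}\times U^{L-i+1}\qquad\text{and}\qquad G^{i-1}\times H\times U^{L-i}.$$
For $u\in U\setminus\{e\}$, the element $(u,\dots,u)$ belongs to the first product and not to the second.

The distance from $s$ to the nearest switching point is $v_0=d'$ in the first case and $v_0=d$ in the second. The switching points lie on two arithmetic progressions of step $D$. Sum (14) over the factors, and use (13), dominated convergence and $L=o(\ell^2)$. The relative mass then differs from the indicator of the product subgroup by at most
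$$\frac{8e^{-v_0}}{1-e^{-D}}+o(1)\leq10\,e^{-v_0},$$
uniformly in $i$. This is less than $1-b$ in the first case and less than $a$ in the second. Lemma 8 now provides an orbit of $n=|G|^L$ points with $L$ splits, the partitions being those into cosets.

**The count.** We have $L\sim\ell\log\ell/D$, $\log n\sim2L\ell$ and $\log\log n\sim2\log\ell$. Hence
$$\log n\,\log\log n\sim4DL^2.$$
By (3), $D\leq4(\Delta+c_a)$, which gives the stated bound for these values of $n$. Consecutive values of $q$ give asymptotically equal values of $\log n$, so the bound holds for all large $n$. ∎

### 5.6 Proof of Proposition 10

We may assume $0<f<1$. Put $\Phi(w)=-\log f(e^w)$, extended by constants to the real line. Fix $d>0$ and $u\in U\setminus\{e\}$.

We use the factors of Section 5.5 with the switching points in the reverse order, $s'=\sigma+d$ and $s''=\sigma-d$. Then (11) gives $z_H/(z_U+z_G)\leq\omega(|s-\sigma|)$. Under (12),
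$$-\log\kappa_t(u)=\log\Big(1+\frac{z_H}{z_U+z_G}\Big)+O(\ell^{-2}).$$
Uniformly for bounded $v=s-\sigma$, the main term converges to
$$\chi(v)=\log\Big(1+\frac{e^{-d}}{2\cosh v}\Big).$$

Fill the interval $[\ell(\log t_0-1),\,\ell(\log t_1+1)]$ with centres $\sigma_j$ such that
$$\sigma_{j+1}-\sigma_j=\frac{\int\chi}{\Phi(\sigma_j/\ell)}.$$
Take the product of the corresponding $O(\ell)$ factors. For $t\in[t_0,t_1]$ and large $\ell$, all of them satisfy (12).

Near $s=\ell\log t$, the centres are asymptotically an arithmetic progression of step $\int\chi/\Phi(\log t)$. Since $\chi$ is unimodal, its sum over such a progression differs from $\Phi(\log t)$ by at most $\chi(0)\leq e^{-d}$. Distant centres are controlled by (13). Therefore
$$\limsup_{\ell\to\infty}\ \sup_{t\in[t_0,t_1]}\big|\log\kappa_t(u,\dots,u)-\log f(t)\big|\leq e^{-d}.$$
Since $d$ is arbitrary, the proposition follows. ∎
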